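\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\Man}{\mathcal M_{\mathrm{an}}}
\newcommand{\eps}{\varepsilon}

\title{On the identifiability of analytic copulas and their margins in bivariate competing risks models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
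\noindent The minimum of two event times and its cause do not determine their joint distribution, even if the margins are given. We show that for real analytic copulas this failure is confined to exceptional margins. Moreover, the copula and both margins are identified nonparametrically, without covariates or Archimedean structure, when one margin is smooth and the other is sufficiently irregular. If the smooth margin is analytic, the joint distribution can be estimated at a polynomial rate exactly when the graph of the other margin is not pluripolar. This holds for almost every margin, and the local dependence along the diagonal is then estimable at nearly the parametric rate.
\end{abstract}

\section{Introduction}

Consider a patient on a waiting list who either dies (at time $X$) or receives a transplant (at time $Y$). The two times are likely to be dependent, and all that is recorded is
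\begin{equation}\label{eq:obs}
Z:=X\wedge Y\quad\text{and}\quad\Delta:=\mathbf 1_{X\le Y}.
\end{equation}
We ask whether the joint distribution of $(X,Y)$ can be recovered from these observations when there are no covariates and no functional form is imposed on the copula or on the margins.

The classical answer is negative. \citet{Tsi75} showed that the law of $(Z,\Delta)$ can be reproduced by independent risks, and \citet{Cro91} that knowing both margins does not restore identifiability. A known copula does determine the margins \citep{ZK95,RW01}, but the data cannot select that copula, even among the Archimedean ones \citep{Wan12}.

\citet{SJV13} observed that, for known margins, the data reveal precisely the first partial derivatives of the copula along a curve $\Psi$ traced by the two margins. They deduced that several Archimedean and asymmetric families are identifiable, and that the symmetric copulas are not. For certain one-parameter families they could leave one margin unknown, provided that $Z$ and $\Delta$ are independent. They left open the general case of one unknown margin, the case of two unknown margins, and the problem of estimation.

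Later work without covariates has kept a parametric component. \citet{CV23} treat parametric copulas with parametric margins, and \citet{LW22} a parametric Archimedean copula with one parametric margin. \citet{JL26} identify a nonparametric class of nonstrict Archimedean copulas together with two parametric margins. A second line of research relies on covariates \citep{HH89,AB03,DV24,HLW25}. In particular, \citet{Ted26} identifies a nonparametric Archimedean copula and both margins from a covariate that affects only one risk.

We return to the curve $\Psi$ and let its shape do the work. The copula is only assumed to be real analytic, with a positive density, in the open unit square. This class is dense among all copulas and contains the usual smooth families and all correlated frailty models. The mechanism is as follows. Suppose that the hazard of $X$ is smooth, while that of $Y$ fluctuates irregularly. Under dependence, the fluctuations change the composition of the population at risk, and so they leave a trace in the cause-specific hazard of $X$. We show that this trace determines the entire joint distribution. The use of nonsmoothness for identification is familiar from regression kink designs \citep{CLPW15}, and analytic continuation was used in competing risks with covariates by \citet{AB03}.

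In Section~\ref{sec:known}, both margins are known. We characterise the curves for which the analytic copulas are identifiable and find the exact exponent of the minimax risk. In Section~\ref{sec:one}, we show that the same condition remains necessary and sufficient for identification when one margin is completely unknown.

Section~\ref{sec:two} contains the main results, in which both margins are unknown. Theorem~\ref{thm:ident} identifies the copula and the margins if, for instance, the density of $X$ is twice continuously differentiable and the density of $Y$ is continuous but nowhere differentiable. If $X$ has an analytic density, Theorem~\ref{thm:rate} gives a necessary and sufficient condition for estimation at a polynomial rate, and the rate $n^{-1/2+o(1)}$ for the cross-ratio on the diagonal. In Section~\ref{sec:generic}, we verify that almost every distribution of $Y$ satisfies this condition. Limitations are discussed in Section~\ref{sec:disc}.

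\section{Known margins}\label{sec:known}

Throughout the paper, $X$ and $Y$ are positive and finite, and their survival functions $S_X=1-F_X$ and $S_Y=1-F_Y$ are continuous and strictly decreasing on $[0,\infty)$. We write
\[
S(x,y):=\PP[X>x,Y>y]=C(S_X(x),S_Y(y)).
\]
Let $\cA$ be the class of copulas that are real analytic on $(0,1)^2$ and whose density $c=\partial_1\partial_2C$ is strictly positive there. Then $\partial_1C$ and $\partial_2C$ are positive on $(0,1)^2$ as well. A copula belongs to $\cA$ if and only if its survival copula does, so our use of survival functions is only a convenience.

No regularity is required at the boundary of the square. Thus $\cA$ contains the nondegenerate Gaussian, Student, Frank and Gumbel copulas, the strict Clayton copulas, and all their finite mixtures. It also contains every proper mixture of a Bernstein copula with the independence copula, so it is uniformly dense in the set of all copulas.

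For $C\in\cA$ ties have probability zero, and
\begin{equation}\label{eq:law}
\begin{split}
\PP[Z\in dt,\Delta=1]&=\partial_1C(S_X(t),S_Y(t))\,dF_X(t),\\
\PP[Z\in dt,\Delta=0]&=\partial_2C(S_X(t),S_Y(t))\,dF_Y(t),\\
S_Z(t):=\PP[Z>t]&=C(S_X(t),S_Y(t)).
\end{split}
\end{equation}
As in \citet{SJV13}, the copula enters only along the curve
\[
\Psi:=\{(S_X(t),S_Y(t))\mid t>0\}.
\]
We call a member of a model \emph{identified} if no other member yields the same law of $(Z,\Delta)$.

\subsection{Identification}

We say that $\Psi$ is a \emph{set of uniqueness} if the only real analytic function on $(0,1)^2$ that vanishes on $\Psi$ is zero.

\begin{theo}\label{thm:known}
Let both margins be known. A copula $C\in\cA$ is identified within $\cA$ if and only if $\Psi$ is a set of uniqueness.
\end{theo}

\begin{proof}
Sufficiency follows from the last line of \eqref{eq:law}. Conversely, let $f\not\equiv0$ be analytic and vanish on $\Psi$. Put $\eta(u,v):=\min\{c(u,v)/2,\,uv(1-u)(1-v)\}$. We construct an analytic $w>0$ on $(0,1)^2$ with
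\begin{equation}\label{eq:w}
|f^2w|<\eta\quad\text{and}\quad|\partial_1\partial_2(f^2w)|<\eta.
\end{equation}
By Leibniz' rule, there is a continuous $\eta_1>0$ such that \eqref{eq:w} holds whenever $|\partial^\nu w|<\eta_1$ for $|\nu|\le2$. Summing a locally finite, compactly supported partition of unity with small positive weights gives a smooth $w_0>0$ with $|\partial^\nu w_0|<\eta_1/2$ for $|\nu|\le2$. By the approximation theorem of \citet{Whi34}, a smooth function on an open set and finitely many of its derivatives can be approximated by an analytic function and its derivatives within any positive continuous tolerance. The tolerance $\min\{w_0,\eta_1/2\}$ gives $w$.

The function $\tilde C:=C+f^2w$ extends continuously to the closed square with the boundary values of $C$, and its mixed derivative is positive. Hence $\tilde C\in\cA\setminus\{C\}$. Its first derivatives agree with those of $C$ on $\Psi$, so it yields the same law \eqref{eq:law}.
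\end{proof}

If both margins have positive analytic densities, then $v-S_Y(S_X^{-1}(u))$ is analytic and vanishes on $\Psi$. Crowder's phenomenon thus persists for Weibull or lognormal margins. We shall see in Section~\ref{sec:generic} that such margins are exceptional.

\subsection{Estimation}

The stability of identification depends on a finer property of $\Psi$, regarded as a subset of $\CC^2$. A set is \emph{pluripolar} if some plurisubharmonic (psh) function $\varphi\not\equiv-\infty$ on $\CC^2$ equals $-\infty$ on it. Analytic arcs are pluripolar, but there are smooth arcs which are not \citep{DF82}. The facts (P1)--(P4) that we use about these notions are stated in the Appendix. We write $\|g\|_E:=\sup_E|g|$. Neighbourhoods in $\CC^2$ refer to the maximum norm, and $A$ denotes a positive constant that may change from line to line.

Let $\Omega\subset\CC^2$ be a bounded convex open set that contains $[0,1]^2$ and is invariant under complex conjugation. Let $\cC\subset\cA$ consist of the copulas with density at least $1/2$ for which $C(u,v)-uv$ extends holomorphically to $\Omega$ with modulus at most one. For $z\in(0,1)^2$, put
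\[
R_n(z):=\inf_{T_n}\sup_{C\in\cC}\E|T_n-C(z)|,
\]
where $T_n$ runs over the estimators based on $n$ independent copies of $(Z,\Delta)$. Let $\alpha(z)$ be the largest $a\ge0$ such that
\begin{equation}\label{eq:alpha}
|g(z)|\le\|g\|_\Psi^{a}\quad\text{for all holomorphic $g$ on $\Omega$ with }\|g\|_\Omega\le1,
\end{equation}
with $0^0=1$. Constant functions show that $\alpha(z)\le1$.

\begin{theo}\label{thm:exponent}
Let both margins be known. Then $R_n(z)=n^{-\alpha(z)/2+o(1)}$ for every $z\in(0,1)^2$. If $\Psi$ is not pluripolar, then $\alpha>0$ everywhere. If $\Psi$ is pluripolar, then $\alpha=0$ almost everywhere.
\end{theo}

\begin{proof}
Choose $\hat C$ from a countable dense subset of $\cC$ so as to minimise, up to $n^{-1/2}$, the uniform distance between $\hat C(S_X,S_Y)$ and the empirical survival function of $Z$. Then $\E\|\hat C-C\|_\Psi\le An^{-1/2}$. Applying \eqref{eq:alpha} to $(\hat C-C)/2$ and using Jensen's inequality, we obtain $R_n(z)\le An^{-\alpha(z)/2}$.

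Now let $a>\alpha(z)$. There are a holomorphic $g$ with $\|g\|_\Omega\le1$ and a number $\rho\in(\|g\|_\Psi,1)$ such that $|g(z)|>\rho^a$. We may assume that $g(z)>0$. Put
\[
g_k(\zeta):=\tfrac12\Big(g(\zeta)^k+\overline{g(\bar\zeta)}^{\,k}\Big),\qquad
C_k(u,v):=uv+\tau\,uv(1-u)(1-v)g_k(u,v).
\]
The functions $g_k$ are holomorphic, bounded by one, and real on $[0,1]^2$. By Cauchy's estimates, there is a $\tau>0$ such that $C_k\in\cC$ for all $k$. On $\Psi$, both $g_k$ and its gradient are $O(\rho^k)$. By \eqref{eq:law}, the likelihood ratio of one observation under $C_k$ relative to independence is $\partial_1C_k/v$ or $\partial_2C_k/u$, evaluated on $\Psi$. It is therefore uniformly $1+O(\rho^k)$. Take the least $k$ with $\rho^k\le n^{-1/2}$. The $\chi^2$ divergence between the two laws of the sample stays bounded, and the two-point method \citep[Theorem~2.2]{Tsy09} gives
\[
R_n(z)\ge g(z)^k/A\ge n^{-a/2}/A.
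\]
This proves the first assertion. The second is (P2), applied to the closure $\overline\Psi$, which differs from $\Psi$ by two points.

Finally, let $\varphi\not\equiv-\infty$ be psh and equal to $-\infty$ on $\overline\Psi$. We may assume that $\varphi\le0$ on a ball containing the unit neighbourhood of $\Omega$. By (P1), $\varphi(z)>-\infty$ for almost every $z\in(0,1)^2$; fix such a point. Given $b>0$, upper semicontinuity provides $\delta\in(0,1)$ such that $\varphi\le-b$ on the $\delta$-neighbourhood of $\overline\Psi$. Applying (P4) to $m\varphi$ and using the mean value inequality, we find holomorphic functions $f_m$ with
\[
f_m(z)=e^{m\varphi(z)},\qquad\|f_m\|_\Omega\le A,\qquad\|f_m\|_\Psi\le A\delta^{-2}e^{-mb}.
\]
Insert $f_m/A$ in \eqref{eq:alpha} and let $m\to\infty$. This gives $\alpha(z)\,b\le|\varphi(z)|$. As $b$ is arbitrary, $\alpha(z)=0$.
\end{proof}

\section{One unknown margin}\label{sec:one}

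If $S_Y$ is unknown, so is $\Psi$, and two candidate copulas are evaluated on different curves. We remove this difficulty by using the observable $S_Z$ as a coordinate in place of $S_Y$.

Suppose for the moment that $C\in\cA$ and that $X$ has a continuous positive density $f_X$ on $(0,\infty)$. Put $G(x,v):=C(S_X(x),v)$, let $V(x,\cdot)$ be the inverse of $G(x,\cdot)$, and define
\[
K(x,s):=-(\partial_1G)(x,V(x,s))\quad\text{on}\quad U:=\{(x,s)\mid x>0,\ 0<s<S_X(x)\}.
\]
The map $(u,v)\mapsto(u,C(u,v))$ is an analytic diffeomorphism of the open square onto the triangle $\{0<s<u<1\}$. Consequently,
\begin{equation}\label{eq:structure}
V(x,s)=V_0(S_X(x),s)\quad\text{and}\quad K(x,s)=f_X(x)K_0(S_X(x),s),
\end{equation}
where $V_0$ and $K_0$ are analytic on this triangle.

Let $H_1(t):=\PP[Z\le t,\Delta=1]$. Since $S_Y(t)=V(t,S_Z(t))$, equation \eqref{eq:law} and the definition of $K$ give
\begin{align}
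H_1'(t)&=K(t,S_Z(t)),\label{eq:K}\\
\partial_xS(x,y)&=-K(x,S(x,y)),\qquad S(y,y)=S_Z(y),\label{eq:ode}
\end{align}
for $t,x,y>0$. So $K$ is observed along an observable curve, and it governs a differential equation for $S$ with observable initial values. For an Archimedean copula, $K$ is a function of $x$ times a function of $s$, and \eqref{eq:K} is the identity underlying \citet{RW01} and \citet{Ted26}. In what follows, a tilde marks the quantities belonging to a second triple $(\tilde C,\tilde S_X,\tilde S_Y)$.

\begin{lem}\label{lem:K}
Suppose that two triples as above yield the same law of $(Z,\Delta)$. Then the graph of $S_Z$ over $(0,\infty)$ lies in the connected open set $U\cap\tilde U$, and $K=\tilde K$ on this graph. If $K=\tilde K$ on all of $U\cap\tilde U$, then the triples coincide.
\end{lem}

\begin{proof}
The first claim follows from $0<S_Z<S_X\wedge\tilde S_X$ and \eqref{eq:K}. For the second, fix $y>0$. The set of $x>0$ with $S(x,y)=\tilde S(x,y)$ contains $y$ and is closed in $(0,\infty)$. For any $x$ in this set, the point $(x,S(x,y))$ lies in $U\cap\tilde U$, where $K$ is locally Lipschitz in $s$. Local uniqueness in \eqref{eq:ode} shows that the set is open. Hence $S=\tilde S$, which determines the margins and the copula.
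\end{proof}

\begin{theo}\label{thm:one}
Let one margin be known and the other completely unknown, and let the copula range over $\cA$. The copula and the unknown margin are identified if and only if the true curve $\Psi$ is a set of uniqueness.
\end{theo}

\begin{proof}
Necessity follows from Theorem~\ref{thm:known}. For sufficiency, we may suppose by symmetry that $S_X$ is known. After the known time change $t\mapsto-\log S_X(t)$, we have $S_X(t)=e^{-t}$, and $\Psi$ is unchanged. For a second triple with the same law of $(Z,\Delta)$ we then have $\tilde U=U$. The function
\[
(u,v)\mapsto(K-\tilde K)(-\log u,\,C(u,v))
\]
is analytic on $(0,1)^2$ and vanishes on $\Psi$ by Lemma~\ref{lem:K}. Hence $K=\tilde K$ on $U$, and the second part of the lemma applies.
\end{proof}

Within $\cA$, knowledge of the second margin therefore contributes nothing to identifiability.

\section{Two unknown margins}\label{sec:two}

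For $k\in\{1,2,\dots,\infty\}$, let $\cM_k$ be the set of triples $\theta=(C,S_X,S_Y)$ such that $C\in\cA$ and $X$ has a positive density of class $C^k$ on $(0,\infty)$. Let $\Man$ be the subset on which this density is real analytic. These models place no further restriction on $S_Y$.

\subsection{Identification}

We call a continuous function on $(0,\infty)$ \emph{piecewise analytic} if it is analytic outside a set with no accumulation point in $(0,\infty)$.

\begin{theo}\label{thm:ident}
Let the copula and both margins be unknown.
\begin{enumerate}
\item[(i)] If $\theta\in\cM_k$ and there is no open interval on which $F_Y$ is of class $C^k$, then $\theta$ is identified within $\cM_k$.
\item[(ii)] If $\theta\in\Man$ and $F_Y$ is not piecewise analytic, then $\theta$ is identified within $\Man$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $\tilde\theta$ belong to the same model and yield the same law of $(Z,\Delta)$. By Lemma~\ref{lem:K}, it suffices to show that $K=\tilde K$ on $U\cap\tilde U$.

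(i) By \eqref{eq:structure}, each function $D_i:=\partial_s^i(K-\tilde K)$, $i\ge0$, is of class $C^k$ on $U\cap\tilde U$. We show by induction that they all vanish on the graph of $S_Z$. For $i=0$ this is Lemma~\ref{lem:K}. Suppose that $D_i$ vanishes on the graph, but that $D_{i+1}(t,S_Z(t))\ne0$ for some $t$. By the implicit function theorem, the continuous function $S_Z$ is of class $C^k$ near $t$. So is $S_Y=V_0(S_X,S_Z)$, contrary to the assumption. Thus, for every $t>0$, the analytic function $(K-\tilde K)(t,\cdot)$ vanishes to infinite order at $S_Z(t)$. It is therefore zero on the interval $(0,S_X(t)\wedge\tilde S_X(t))$.

(ii) Now $K-\tilde K$ is analytic on $U\cap\tilde U$ and vanishes on the graph of $S_Z$. If it were not identically zero, $S_Z$ would be piecewise analytic by Lemma~\ref{lem:piecewise}, and so would $S_Y=V_0(S_X,S_Z)$.
\end{proof}

The irregularity of $F_Y$ is required only of the true triple, not of its competitors. There is no conflict with \citet{Tsi75}. His independent model assigns to $X$ the hazard $K(t,S_Z(t))/S_Z(t)$, which under dependence inherits the irregularity of $S_Z$.

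The same formula shows that the order of differentiability in (i) is sharp. Let $\theta\in\cM_k$ have a copula other than independence whose density is bounded away from zero and infinity, and let $F_Y$ be of class $C^k$ on $(0,\infty)$. The cause-specific hazards are then comparable to the marginal hazards, so Tsiatis' model has proper margins. Its hazard for $X$ is of class $C^k$. It thus belongs to $\cM_k$, and $\theta$ is not identified.

\begin{example}[Correlated frailties]\label{ex:frailty}
Let $S(x,y)=L(\Lambda_1(x),\Lambda_2(y))$, where $L(a,b)=\E e^{-a\xi_1-b\xi_2}$ for arbitrary positive random variables $\xi_1,\xi_2$, and $\Lambda_1,\Lambda_2$ are increasing homeomorphisms of $[0,\infty)$. The function $L$ is analytic on the open quadrant with $\partial_1\partial_2L>0$. The marginal transforms are analytic on $(0,\infty)$ with negative derivatives. Hence $C\in\cA$. If $\Lambda_1'$ is positive and of class $C^2$, while $\Lambda_2'$ is continuous and nowhere differentiable, then the joint distribution of $(X,Y)$ is identified within $\cM_2$. Neither covariates nor moment conditions on the frailties are needed.
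\end{example}

\subsection{Estimation}

We now work in $\Man$. Fix an interval $J=[t_0,t_1]$ with $0\le t_0<t_1<\infty$. For $M\in\mathbb N$, let $\Theta_M$ be the set of $\theta\in\Man$ with the following properties:
\begin{itemize}
\item $S_Y$ is Lipschitz on $J$ with constant $M$;
\item $G$ extends holomorphically from the rectangle $J\times S_Y(J)$ to its $1/M$-neighbourhood in $\CC^2$, with $|G|\le M$ there;
\item $\partial_2G\ge1/M$ on this rectangle.
\end{itemize}
These sets increase with $M$. If $t_0>0$, \emph{every} $\theta\in\Man$ for which $S_Y$ is Lipschitz on $J$ belongs to some $\Theta_M$. The choice $t_0=0$ asks for analyticity up to the boundary. It is available, for example, for Frank and strict Clayton survival copulas when $f_X$ is analytic at zero. In that case, estimating $S$ on $J^2$ includes estimating both margins on $J$.

We compare observable laws by
\[
d(\theta,\tilde\theta):=\|S_Z-\tilde S_Z\|_J+\|H_1-\tilde H_1\|_J.
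\]
Let $d_n(\theta)$ be the same expression with the empirical versions of $S_Z$ and $H_1$ in place of $\tilde S_Z$ and $\tilde H_1$, and put $\eps_n:=2\sqrt{\log n/n}$. For each $M$, fix a sequence that is $d$-dense in $\Theta_M$. Take the least $M$ for which this sequence has a term with $d_n\le2\eps_n$, and let $\hat\theta_n$ be the first such term. If there is no such $M$, let $\hat\theta_n$ be a fixed element of $\Man$. This estimator uses no knowledge of the margins or of $M$.

Besides $S$, we consider the cross-ratio of \citet{Oak89} on the diagonal,
\begin{equation}\label{eq:chi}
\chi(t):=\frac{C\,\partial_1\partial_2C}{\partial_1C\,\partial_2C}(S_X(t),S_Y(t))
=S_Z(t)\,\frac{\partial_sK}{K}(t,S_Z(t)).
\end{equation}
The second equality follows by differentiating $K(x,G(x,v))=-\partial_1G(x,v)$ in $v$. The cross-ratio measures local dependence and equals one under independence. Write $\hat S_n$ and $\hat\chi_n$ for the quantities belonging to $\hat\theta_n$.

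\begin{theo}\label{thm:rate}
Let $S_Y$ be Lipschitz on $J$, let $\Gamma:=\{(t,S_Y(t))\mid t\in J\}$, and let $\Theta_M(S_Y)$ be the set of members of $\Theta_M$ with this margin.
\begin{enumerate}
\item[(i)] If $\Gamma$ is not pluripolar, then for every $M$ there are $A,\gamma>0$ such that
\[
\sup_{\theta\in\Theta_M(S_Y)}\E\|\hat S_n-S\|_{J^2}\le An^{-\gamma}.
\]
\item[(ii)] In that case there is also a pluripolar set $N$ such that, for every $M$ and $\theta\in\Theta_M(S_Y)$, almost surely
\[
\hat\chi_n(t)-\chi(t)=O(n^{-1/2+\eta})
\]
for all $\eta>0$ and all $t\in(t_0,t_1)$ with $(t,S_Y(t))\notin N$.
\item[(iii)] If the graph of $S_Y$ over $(0,\infty)$ is pluripolar and $M$ is large enough, then no estimator satisfies the bound in (i) for any $\gamma>0$, even if both margins are known.
\end{enumerate}
\end{theo}

Countable unions of pluripolar sets are pluripolar. For a locally Lipschitz $S_Y$, therefore, either (iii) applies, or (i) and (ii) apply to all sufficiently large intervals $J\subset(0,\infty)$. The proof rests on a deterministic stability result.

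\begin{prop}\label{prop:stable}
Suppose that $\Gamma$ is not pluripolar. There are $A,\gamma>0$ and a pluripolar set $N_M$, depending only on $J$, $M$ and $S_Y$, such that the following holds for every $\theta\in\Theta_M(S_Y)$.
\begin{enumerate}
\item[(a)] For all $\tilde\theta\in\Theta_M$, we have $\|S-\tilde S\|_{J^2}\le A\,d(\theta,\tilde\theta)^\gamma$.
\item[(b)] Let $\theta_k\in\Theta_M$ and $d(\theta,\theta_k)\le e_k$, where $0<e_k\to0$. If $t\in(t_0,t_1)$ and $(t,S_Y(t))\notin N_M$, then $\chi_k(t)-\chi(t)=O(e_k^{1-\eta})$ for all $\eta>0$.
\end{enumerate}
\end{prop}

\begin{proof}
In Steps 1--4, all constants depend only on $J$, $M$ and $S_Y$. Let $\eps>0$ satisfy $d(\theta,\tilde\theta)\le\eps$. Since $|S-\tilde S|\le1$, we may assume that $\eps$ is small.

\emph{Step 1: uniform extensions.} Consider any member of $\Theta_M$. By Cauchy's estimates, $\operatorname{Re}\partial_2G\ge1/(2M)$ on the $r_1$-neighbourhood of $J\times S_Y(J)$, for some $r_1\le1/(2M)$ depending only on $M$. This neighbourhood is convex, so on it
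\[
|G(x,v)-G(x,v')|\ge|v-v'|/(2M).
\]
Thus $G(x,\cdot)$ is injective, and its image contains the disc of radius $r_1/(2M)$ about $G(x,v)$ for each $v\in S_Y(J)$. It follows that, for some $r\in(0,r_1)$ depending only on $M$, the functions $V$ and $K$ extend holomorphically to the $r$-neighbourhood of $\{(x,S(x,y))\mid x,y\in J\}$. After decreasing $r$, they and their derivatives up to order two are bounded by $A$ there.

Let $x_*$ be the midpoint of $J$ and put
\[
b(y):=S(x_*,y),\qquad\Phi(x,s):=G(x,V(x_*,s)).
\]
The function $\Phi$ is holomorphic on the $r$-neighbourhood of $J\times b(J)$, where it and its gradient are bounded by $A$. At real points it is real, with $\partial_s\Phi\ge1/A$. Moreover,
\begin{equation}\label{eq:flow}
\Phi(x_*,s)=s,\qquad\Phi(x,b(y))=S(x,y)\quad(x,y\in J),
\end{equation}
and $\partial_x\Phi=-K(x,\Phi)$ wherever the right-hand side is defined by the above extension. All this applies to both $\theta$ and $\tilde\theta$.

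\emph{Step 2: from the curve to a neighbourhood.} Put
\[
D(x,v):=(K-\tilde K)(x,G(x,v)).
\]
Since $G(t,S_Y(t))=S_Z(t)$ is within $\eps$ of $\tilde S_Z(t)$, there is a constant $\rho>0$ such that $D$ is holomorphic and bounded by $A$ on the $\rho$-neighbourhood $W$ of $\Gamma$. The set $W$ is bounded and connected. By \eqref{eq:K},
\[
D(x,S_Y(x))=H_1'(x)-\tilde H_1'(x)+\tilde K(x,\tilde S_Z(x))-\tilde K(x,S_Z(x))
\]
for $x\in(t_0,t_1)$. Hence
\begin{equation}\label{eq:integral}
\Big|\int_ID(x,S_Y(x))\,dx\Big|\le A\eps\quad\text{for every interval }I\subset J.
\end{equation}
The integrand is Lipschitz with constant $A$. Averaging over intervals of length $\sqrt\eps$ gives $\|D\|_\Gamma\le A\sqrt\eps$. As $\Gamma$ is not pluripolar, (P2) yields $|D|\le A\eps^{\gamma_1}$ on the closed $\rho/2$-neighbourhood of $\Gamma$, for some $\gamma_1>0$.

\emph{Step 3: comparison of the flows.} Let $s_*:=S_Z(x_*)$. For real $(x,s)$ within a sufficiently small constant distance of $(x_*,s_*)$, the point $(x,V(x_*,s))$ is within $\rho/2$ of $\Gamma$, and
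\[
\partial_x\Phi=-\tilde K(x,\Phi)-D(x,V(x_*,s)),\qquad\partial_x\tilde\Phi=-\tilde K(x,\tilde\Phi).
\]
The two flows agree at $x=x_*$. Gronwall's inequality gives $|\Phi-\tilde\Phi|\le A\eps^{\gamma_1}$ at these points.

Let $B$ be the set of real numbers at distance at most $r/2$ from both $b(J)$ and $\tilde b(J)$. It is an interval containing $s_*$. The difference $\Phi-\tilde\Phi$ is holomorphic and bounded by $A$ on the $r/2$-neighbourhood of $J\times B$. By Lemma~\ref{lem:chain}, there is a $\gamma\in(0,1]$ with
\begin{equation}\label{eq:flows}
\|\Phi-\tilde\Phi\|_{J\times B}\le A\eps^\gamma.
\end{equation}

\emph{Step 4: proof of (a).} Suppose that $y\in J$ and $|b(y)-\tilde b(y)|\le r/2$. Then $b(y)$ and $\tilde b(y)$ both lie in $B$. By \eqref{eq:flow}, we have $\Phi(y,b(y))=S_Z(y)$ and $\tilde\Phi(y,\tilde b(y))=\tilde S_Z(y)$. Together with \eqref{eq:flows} and $\partial_s\Phi\ge1/A$, this gives
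\[
|b(y)-\tilde b(y)|\le A\eps^\gamma<r/2.
\]
The supposition holds at $y=x_*$, so by continuity this bound holds on all of $J$. Now (a) follows from \eqref{eq:flow} and \eqref{eq:flows}.

\emph{Step 5: proof of (b).} Let $\omega$ be the supremum of all psh functions on $W$ that are at most $0$ on $W$ and at most $-1$ on $\Gamma$. Let $\omega^*$ be its upper semicontinuous regularisation. By (P3), the set
\[
N_M:=\{p\in\Gamma\mid\omega^*(p)>-1\}
\]
is pluripolar. For large $k$, let $D_k$ be the function of Step~2 for $\tilde\theta=\theta_k$, and put
\[
\varphi_k:=\frac{\log(|D_k|/A)}{\log(1/e_k)}\le0,\qquad\varphi:=\big(\limsup_k\varphi_k\big)^*.
\]
Upper semicontinuity, Hartogs' lemma and Cauchy's estimates show that
\begin{equation}\label{eq:hartogs}
\varphi(p)<-a\quad\Longrightarrow\quad|D_k|+|\nabla D_k|=O(e_k^a)\ \text{ uniformly on a neighbourhood of }p.
\end{equation}

Let $p\in\Gamma$ satisfy $\varphi(p)=\limsup_k\varphi_k(p)$. We claim that $\varphi(p)\le-1$. Otherwise $\varphi(p)=-a_0$ with $a_0<1$, and we can choose a real $a<a_0$ with $(1+a)/2>a_0$. Use \eqref{eq:hartogs}, and apply \eqref{eq:integral} to an interval of length $e_k^{(1-a)/2}$ containing the first coordinate of $p$. This gives $D_k(p)=O(e_k^{(1+a)/2})$. Hence $\limsup_k\varphi_k(p)<-a_0$, a contradiction.

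By (P3), we thus have $\varphi\le-1$ on $\Gamma$ outside a pluripolar set. Take a psh function $\psi\not\equiv-\infty$ that is negative on $W$ and equals $-\infty$ on this set. Then $\varphi+\tau\psi\le\omega$ for all $\tau>0$. So $\varphi\le\omega^*$ almost everywhere in $W$, and then everywhere by the mean value inequality. In particular, $\varphi\le-1$ on $\Gamma\setminus N_M$.

At $p=(t,S_Y(t))\notin N_M$, we can therefore apply \eqref{eq:hartogs} with $a=1-\eta$. As $\partial_2G\ge1/M$, both $K-K_k$ and $\partial_s(K-K_k)$ are $O(e_k^{1-\eta})$ at $(t,S_Z(t))$. Replacing $S_Z(t)$ by its value under $\theta_k$ changes $K_k$ and $\partial_sK_k$ by $O(e_k)$. Since $K(t,S_Z(t))>0$, (b) follows from \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\theta\in\Theta_M(S_Y)$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\PP[d_n(\theta)>\eps_n]\le4n^{-2}$. When $d_n(\theta)\le\eps_n$, the construction of the estimator ensures that $\hat\theta_n\in\Theta_M$ and $d(\theta,\hat\theta_n)\le3\eps_n$. Part (a) of the proposition now gives (i), with a smaller $\gamma$. Part (b) and the Borel--Cantelli lemma give (ii), with $N=\bigcup_MN_M$.

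For (iii), take $S_X(t)=e^{-t}$, so that $\Psi$ is pluripolar by (P1). Let $\Omega$ be the ball of radius $3$ about the origin. Every $C\in\cC$ satisfies $\partial_2C(u,v)\ge u/2$. Hence, for large $M$, all the triples $(C,S_X,S_Y)$ with $C\in\cC$ belong to $\Theta_M(S_Y)$. By Theorem~\ref{thm:exponent}, $R_n(z)=n^{o(1)}$ at almost every $z\in S_X(J)\times S_Y(J)$, which excludes a polynomial rate.
\end{proof}

\begin{example}[Identification without a polynomial rate]
Let $-\log S_Y(t)=t+\xi(t)$, where $\xi(t)=\tau\sum_{k\ge1}\exp(-2^{2k/3})\sin(2^kt)$ and $\tau>0$ is small. If $\xi$ were analytic on some interval, the periodicity of the tails of the series would make it analytic everywhere. This is impossible, as its Fourier coefficients do not decay exponentially. So Theorem~\ref{thm:ident}(ii) applies. On the other hand, $\xi$ is of Gevrey order $3/2$, and functions on the unit circle of Gevrey order less than $2$ have pluripolar graphs \citep[Theorem~1.2]{CLP05}. The map $(t,\lambda)\mapsto(e^{it},\lambda-t)$ is locally biholomorphic, so Theorem~\ref{thm:rate}(iii) applies as well.
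\end{example}

\section{Generic margins}\label{sec:generic}

It remains to see how often the favourable case of Theorem~\ref{thm:rate} occurs. We regard the cumulative hazard $\Lambda=-\log S_Y$ on a compact interval $I\subset(0,\infty)$ as a single realisation of a continuous random function, drawn before the sample is taken. We assume that there are constants $A_0,\kappa>0$ such that, for all $q\in\mathbb N$, all $h\in(0,1)$ and all $x_1,\dots,x_q\in I$ at mutual distance at least $h$,
\begin{equation}\label{eq:nondeg}
(\Lambda(x_1),\dots,\Lambda(x_q))\text{ has a density bounded by }(A_0h^{-\kappa})^q.
\end{equation}
Monotonicity of $\Lambda$ plays no role in the next result.

\begin{theo}\label{thm:generic}
Under \eqref{eq:nondeg}, the following holds almost surely. For every pluripolar set $N$, the set $\{t\in I\mid(t,e^{-\Lambda(t)})\in N\}$ has Lebesgue measure zero.
\end{theo}

\begin{proof}
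By (P1), we may consider the graph of $\Lambda$ itself. Dividing both coordinates by a positive integer preserves \eqref{eq:nondeg}, up to the value of $A_0$. It therefore suffices to treat the part of the graph in $\Sigma:=[-1,1]^2$.

We use the notation of Lemmas~\ref{lem:area} and~\ref{lem:net}. For $P\in\cP_j$, put $T_P:=\{t\in I\mid(t,\Lambda(t))\in B_j(P)\}$ and write $|T_P|$ for its measure. Let $\eta=j^{-5}$, $q=5^j$ and $h=\eta/(4q)$. Consider the set of $q$-tuples in $T_P^q$ whose entries are at mutual distance at least $h$. If $|T_P|\ge\eta$, choosing the entries successively shows that this set has measure at least $(\eta/2)^q$. By Fubini's theorem, \eqref{eq:nondeg} and Lemma~\ref{lem:area}, its expected measure is at most $(Ah^{-\kappa}n_j^4\delta_j)^q$. Markov's inequality gives, for large $j$,
\[
\PP\big[|T_P|\ge j^{-5}\big]\le(2A\eta^{-1}h^{-\kappa}n_j^4\delta_j)^q\le\exp(-10^j/2).
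\]
Since $\#\cP_j\le\exp(Aj^98^j)$, the Borel--Cantelli lemma shows that, almost surely,
\begin{equation}\label{eq:good}
|T_P|<j^{-5}\quad\text{for all large $j$ and all }P\in\cP_j.
\end{equation}

Suppose that $(t,\Lambda(t))\in\Sigma\cap\{\varphi=-\infty\}$ for all $t$ in a set of measure $\tau>0$, where $\varphi\not\equiv-\infty$ is psh. Apply Lemma~\ref{lem:net} to the image on the graph of the uniform distribution on this set. For infinitely many $j$, it gives a $P\in\cP_j$ with $|T_P|\ge\tau j^{-4}$. This is incompatible with \eqref{eq:good}.
\end{proof}

For such a margin, the graph of $S_Y$ over $I$ is not pluripolar. In particular, $F_Y$ is not piecewise analytic. Hence Theorem~\ref{thm:ident}(ii) applies, Theorem~\ref{thm:rate}(i) applies to every $J\supset I$, and Theorem~\ref{thm:rate}(ii) holds at almost every $t\in I$. These conclusions hold simultaneously for all admissible copulas and distributions of $X$, however short $I$ may be.

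\begin{example}[Brownian hazards]
Let $k\ge1$, let $W_k$ be the $k$-fold integral of a Brownian motion, and let $\Lambda=\Lambda_0+W_k$ on $I$ for an arbitrary $\Lambda_0\in C^k(I)$. Given the Brownian path up to time $t-h$, the variable $W_k(t)$ is normal with variance proportional to $h^{2k+1}$. Successive conditioning gives \eqref{eq:nondeg} with $\kappa=k+1/2$. For $k=1$, the hazard of $Y$ is an arbitrary continuous function plus a Brownian motion. The conclusion of the theorem persists after conditioning on the event that $\Lambda$ and $\Lambda'$ are positive on $I$.

As $\Lambda_0$ is arbitrary, the law of $W_k$ gives mass zero to every translate of the Borel set of functions for which \eqref{eq:good} fails after some integer rescaling. Thus, for each $k$, the conclusions above hold for \emph{almost every} cumulative hazard in $C^k(I)$, in the sense of prevalence \citep{HSY92}.
\end{example}

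\section{Discussion}\label{sec:disc}

For analytic copulas, the identifiability of the competing risks model is decided by the margins. With one known margin, identification holds exactly when $\Psi$ is a set of uniqueness, and no assumption on the relation between $Z$ and $\Delta$ is needed. With no known margin, a difference in smoothness between the two risks is enough. If the smoother margin is analytic, pluripolarity separates polynomial rates from slower ones, and almost every distribution of the other risk lies on the favourable side.

Smoothness is a substantive assumption here. Analyticity of the copula cannot be replaced by infinite differentiability, because a smooth copula can be modified away from $\Psi$ as in \citet[Theorem~2.2]{SJV13}. Some smoothness of $F_X$ is needed to exclude Tsiatis' model. The results suit situations in which one risk reflects a gradual process and the other is exposed to external fluctuations. They give no identification when both margins come from the usual analytic families.

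Several questions remain. We have not computed the exponent $\gamma$ in Theorem~\ref{thm:rate}, and it may be small. For the margins themselves, our polynomial rate requires analyticity up to the boundary, which excludes the Gaussian and Gumbel copulas, although identification holds for them. We have no rates in the models $\cM_k$. Finally, our estimator is a theoretical construction, and practical algorithms have yet to be developed.

\appendix
\section{Appendix}

We use the following known results; see \citet{Kli91} for (P1)--(P3).

\begin{enumerate}
\item[(P1)] Pluripolarity is a local property (Josefson's theorem). It is preserved by countable unions, and by images and preimages under locally biholomorphic maps. A pluripolar subset of $\R^2$ has area zero.
\item[(P2)] (Two-constants theorem.) Let $\Omega\subset\CC^2$ be a bounded connected open set, and let $E,L\subset\Omega$ be compact, with $E$ not pluripolar. There is a $\gamma\in(0,1]$ such that $\|g\|_L\le\|g\|_E^\gamma\|g\|_\Omega^{1-\gamma}$ for all bounded holomorphic $g$ on $\Omega$.
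\item[(P3)] Consider psh functions on a domain that are uniformly bounded above. Let $\psi$ be the supremum of a family, or the upper limit of a sequence, of such functions. Its upper semicontinuous regularisation $\psi^*$ is psh or identically $-\infty$, and $\psi^*=\psi$ outside a pluripolar set \citep{BT82}. In the case of a sequence, if $\psi\le a$ on an open set and $a'>a$, then on each compact subset of that set the terms are eventually at most $a'$ (Hartogs' lemma).
\item[(P4)] For each ball $\Omega\subset\CC^2$ there is a constant $A$ with the following property. If $\varphi$ is psh on $\Omega$ and $\varphi(p)>-\infty$, there is a holomorphic $g$ with $g(p)=e^{\varphi(p)}$ and $\int_\Omega|g|^2e^{-2\varphi}\le A$ \citep{OT87}; see also \citet[proof of Proposition~3.1]{Dem92}.
\end{enumerate}

\begin{lem}\label{lem:piecewise}
Let $D\not\equiv0$ be real analytic on a connected open set containing the graph of a continuous function $b:(0,\infty)\to\R$. If $D$ vanishes on this graph, then $b$ is piecewise analytic.
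\end{lem}

\begin{proof}
Fix $t_*>0$ and work near $(t_*,b(t_*))$. After dividing $D$ by a power of $t-t_*$, we may assume that $D(t_*,\cdot)\not\equiv0$. The quotient still vanishes on the graph, by continuity. By the Weierstrass preparation theorem, $b(t)$ is a root of a monic polynomial with coefficients analytic in $t$. After removing repeated factors, its discriminant is not identically zero. So $b(t)$ is a simple root on a punctured neighbourhood of $t_*$, and $b$ is analytic there by the implicit function theorem.
\end{proof}

From now on, $\DD(p,r)$ is the closed polydisc in $\CC^2$ with centre $p$ and radius $r$.

\begin{lem}\label{lem:chain}
Let $Q\subset\R^2$ be a rectangle of diameter at most $\ell$, and let $g$ be holomorphic with $|g|\le1$ on its $r$-neighbourhood in $\CC^2$. Suppose that $|g|\le\eps$ on $\DD(p,\rho)\cap\R^2$, where $p\in Q$ and $0<\rho\le r/2$. Then $\|g\|_Q\le\eps^\gamma$, where $\gamma>0$ depends only on $\ell$, $r$ and $\rho$.
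\end{lem}

\begin{proof}
A real square is not pluripolar, so (P2) bounds $g$ on $\DD(p,r/2)$ by a fixed power of $\eps$. If $p',p''\in Q$ are at distance at most $r/4$, then $\DD(p'',r/4)\subset\DD(p',r/2)$. Applying (P2) in the open polydisc of radius $r$ about $p''$ gives $\|g\|_{\DD(p'',r/2)}\le\|g\|_{\DD(p',r/2)}^{\gamma_0}$, with an absolute $\gamma_0>0$. Every point of $Q$ is reached from $p$ in $\lceil4\ell/r\rceil$ such steps.
\end{proof}

For the last two lemmas, put $\Sigma:=[-1,1]^2$, $\delta_j:=\exp(-2^j)$ and $n_j:=j^32^j$. Let $\cP_j$ be the set of polynomials on $\CC^2$ of degree at most $n_j$ in each variable whose coefficients lie in $2^{-n_j}(\mathbb Z+i\mathbb Z)$ and have modulus at most $2$. Then $\#\cP_j\le\exp(An_j^3)$. Define
\[
B_j(P):=\big\{p\in\Sigma\ \big|\ 2|P(p)|<\|P\|_{\DD(p,\delta_j)}\big\}.
\]

\begin{lem}\label{lem:area}
For $P\in\cP_j$, the area of $B_j(P)$ is at most $An_j^4\delta_j$, where $A$ is an absolute constant.
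\end{lem}

\begin{proof}
Let $L:=1/(4\delta_j)$. A nonzero univariate polynomial $Q$ of degree at most $n_j$ satisfies $|Q'|\le L|Q|$ at all points at distance at least $n_j/L$ from its roots. On the real line, this excludes a set of length at most $2n_j^2/L$. For $Q\equiv0$ the inequality is trivial. Apply this on horizontal and vertical lines to each of the $(n_j+1)^2$ polynomials $\partial^\nu P$ with $\nu_1,\nu_2\le n_j$. Outside a subset of $\Sigma$ of area at most $An_j^4\delta_j$, we obtain $|\partial^\nu P(p)|\le L^{|\nu|}|P(p)|$ for all $\nu$. At such a point, Taylor's formula gives $\|P\|_{\DD(p,\delta_j)}\le e^{2L\delta_j}|P(p)|\le2|P(p)|$.
\end{proof}

The next proof uses the method of \citet{Dem92} for approximating psh functions by weighted Bergman kernels.

\begin{lem}\label{lem:net}
Let $\mu$ be a probability measure on $\Sigma$ carried by a pluripolar set. For infinitely many $j$, there is a $P\in\cP_j$ with $\mu(B_j(P))\ge j^{-4}$.
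\end{lem}

\begin{proof}
Let $\varphi\not\equiv-\infty$ be psh on $\CC^2$ and equal to $-\infty$ almost everywhere with respect to $\mu$. We may assume that $\varphi\le-1$ on the ball $\Omega$ of radius $6$ about the origin, which contains $\DD(0,4)$. For $p\in\Sigma$, put
\[
a_j(p):=-\max_{\DD(p,\delta_j)}\varphi\in[1,\infty).
\]
The maximum is a convex function of the logarithm of the radius, so $a_j(p)=O(2^j)$ for each $p$. If $\varphi(p)=-\infty$, then $a_j(p)\to\infty$. Since $\prod_j(1+j^{-2})<\infty$, such a point belongs to infinitely many of the sets
\[
E_j:=\{p\in\Sigma\mid a_{j+1}(p)\ge(1+j^{-2})a_j(p),\ a_j(p)\le j2^j\}.
\]
By the Borel--Cantelli lemma, $\mu(E_j)\ge j^{-2}$ for infinitely many $j$. Fix a large such $j$. For each $p\in E_j$, some $m\in\{2,2^2,\dots,2^{2j}\}$ satisfies
\begin{equation}\label{eq:m}
5j^22^j\le m\,a_j(p)<10j^22^j.
\end{equation}
Hence a single $m$ satisfies \eqref{eq:m} on a set $E\subset E_j$ with $\mu(E)\ge j^{-3}/2$.

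Let $(g_l)$ be an orthonormal basis of the holomorphic functions on $\Omega$ that are square integrable with weight $e^{-2m\varphi}$. Put $\sigma:=(\sum_l|g_l|^2)^{1/2}$, so that $\sigma(p)$ is the norm of evaluation at $p$. By (P4) and the mean value inequality,
\[
e^{m\varphi(p)}/A\le\sigma(p)\le\delta^{-2}\exp\Big(m\max_{\DD(p,\delta)}\varphi\Big)
\quad\text{whenever }\DD(p,\delta)\subset\Omega,
\]
with an absolute constant $A$. In particular, $\sigma\le1$ on $\DD(0,3)$. For $p\in E$ we have $m(a_{j+1}(p)-a_j(p))\ge5\cdot2^j$, whereas $\delta_{j+1}^{-2}=\exp(4\cdot2^j)$. Therefore
\[
\sigma(p)\le\delta_je^{-ma_j(p)}\quad\text{and}\quad\sigma(p')\ge e^{-ma_j(p)}/A,
\]
where $p'$ is a point at which $\varphi$ attains its maximum on $\DD(p,\delta_j)$.

Let $g:=\sum_l\xi_lg_l$ with independent standard complex normal coefficients. Since $\sigma\le1$ on $\DD(0,3)$, the series converges almost surely in $L^2(\DD(0,3))$, its sum is holomorphic in the interior, and $\E\|g\|_{\DD(0,2)}^2\le A$. Each value $g(p)$ is complex normal with variance $\sigma(p)^2$. So there is an absolute constant $A_1$ such that, for each $p\in E$, the inequalities
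\begin{equation}\label{eq:three}
\|g\|_{\DD(0,2)}\le A_1,\qquad|g(p)|\le A_1\delta_je^{-ma_j(p)},\qquad\|g\|_{\DD(p,\delta_j)}\ge e^{-ma_j(p)}/A_1
\end{equation}
hold together with probability at least $1/2$. By Fubini's theorem, one realisation of $g$ satisfies \eqref{eq:three} on a set $E'\subset E$ with $\mu(E')\ge j^{-3}/4\ge j^{-4}$.

The Taylor coefficient of $g/A_1$ of index $\nu$ has modulus at most $2^{-|\nu|}$. Truncating the series and rounding its coefficients gives a $P\in\cP_j$ with
\[
\|P-g/A_1\|_{\DD(0,5/4)}\le A(5/8)^{n_j}+(n_j+1)^2(25/32)^{n_j}\le e^{-n_j/5}.
\]
By \eqref{eq:m}, this error is $o(e^{-ma_j(p)})$ as $j\to\infty$, uniformly on $E'$. Hence \eqref{eq:three} implies that $E'\subset B_j(P)$ for large $j$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abbring and van den Berg(2003)]{AB03}
Abbring, J.~H. and van den Berg, G.~J. (2003). The identifiability of the mixed proportional hazards competing risks model. \emph{J. R. Stat. Soc. B}, 65:701--710.

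\bibitem[Bedford and Taylor(1982)]{BT82}
Bedford, E. and Taylor, B.~A. (1982). A new capacity for plurisubharmonic functions. \emph{Acta Math.}, 149:1--40.

\bibitem[Card et~al.(2015)]{CLPW15}
Card, D., Lee, D.~S., Pei, Z., and Weber, A. (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica}, 83:2453--2483.

\bibitem[Coman et~al.(2005)]{CLP05}
Coman, D., Levenberg, N., and Poletsky, E.~A. (2005). Quasianalyticity and pluripolarity. \emph{J. Amer. Math. Soc.}, 18:239--252. arXiv:math/0402381.

\bibitem[Crowder(1991)]{Cro91}
Crowder, M. (1991). On the identifiability crisis in competing risks analysis. \emph{Scand. J. Statist.}, 18:223--233.

\bibitem[Czado and Van Keilegom(2023)]{CV23}
Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. \emph{Biometrika}, 110:721--738.

\bibitem[Demailly(1992)]{Dem92}
Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. \emph{J. Algebraic Geom.}, 1:361--409.

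\bibitem[Deresa and Van Keilegom(2024)]{DV24}
Deresa, N.~W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. \emph{J. Amer. Statist. Assoc.}, 119:1044--1054.

\bibitem[Diederich and Forn{\ae}ss(1982)]{DF82}
Diederich, K. and Forn{\ae}ss, J.~E. (1982). A smooth curve in $\CC^2$ which is not a pluripolar set. \emph{Duke Math. J.}, 49:931--936.

\bibitem[Heckman and Honor\'e(1989)]{HH89}
Heckman, J.~J. and Honor\'e, B.~E. (1989). The identifiability of the competing risks model. \emph{Biometrika}, 76:325--330.

\bibitem[Hiabu et~al.(2025)]{HLW25}
Hiabu, M., Lo, S.~M.~S., and Wilke, R.~A. (2025). Identifiability and estimation of the competing risks model under exclusion restrictions. \emph{Stat. Neerl.} arXiv:2309.01465.

\bibitem[Hunt et~al.(1992)]{HSY92}
Hunt, B.~R., Sauer, T., and Yorke, J.~A. (1992). Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27:217--238.

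\bibitem[Jimenez and Laverny(2026)]{JL26}
Jimenez, S. and Laverny, O. (2026). Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation. arXiv:2612.26717.

\bibitem[Klimek(1991)]{Kli91}
Klimek, M. (1991). \emph{Pluripotential Theory}. Clarendon Press, Oxford.

\bibitem[Lo and Wilke(2022)]{LW22}
Lo, S.~M.~S. and Wilke, R.~A. (2022). A single risk approach to the semiparametric copula competing risks model. arXiv:2205.06087.

\bibitem[Oakes(1989)]{Oak89}
Oakes, D. (1989). Bivariate survival models induced by frailties. \emph{J. Amer. Statist. Assoc.}, 84:487--493.

\bibitem[Ohsawa and Takegoshi(1987)]{OT87}
Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. \emph{Math. Z.}, 195:197--204.

\bibitem[Rivest and Wells(2001)]{RW01}
Rivest, L.-P. and Wells, M.~T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. \emph{J. Multivariate Anal.}, 79:138--155.

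\bibitem[Schwarz et~al.(2013)]{SJV13}
Schwarz, M., Jongbloed, G., and Van Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. \emph{Canad. J. Statist.}, 41:291--303. arXiv:1301.2212.

\bibitem[Tedesco(2026)]{Ted26}
Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

\bibitem[Tsiatis(1975)]{Tsi75}
Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA}, 72:20--22.

\bibitem[Tsybakov(2009)]{Tsy09}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[Wang(2012)]{Wan12}
Wang, A. (2012). On the nonidentifiability property of Archimedean copula models under dependent censoring. \emph{Statist. Probab. Lett.}, 82:621--625.

\bibitem[Whitney(1934)]{Whi34}
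Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36:63--89.

\bibitem[Zheng and Klein(1995)]{ZK95}
Zheng, M. and Klein, J.~P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika}, 82:127--138.

\end{thebibliography}
\end{document}
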